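# Sharp Trade-offs Between Data Density and the Volume of Unstable Queries in High Dimensional Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $n(d)$ points be drawn independently from a p.d.f. on $[0,1]^d$ that is at most $a^{-d}e^{o(d)}$. A query is unstable if its $\ell_p$ distances to these points agree within a factor $1+\epsilon$. For fixed $0<a,b\le 1$, we ask how small $\epsilon$ can be if each query in a set of volume $b^de^{-o(d)}$ is to be unstable with probability tending to one. We show that: (i) if $p>1$, $n(d)\ge d^2$ and $\epsilon\le1$, the answer is, up to constants depending on $p$, $\min\{1,\sqrt{\log n/d}\}$ times an explicit function of $a$ and $b$; (ii) if $n(d)$ grows super-exponentially, then for every $p>0$ the answer is exactly the value of a one-dimensional transport problem. This value is zero if and only if $p=1$ and $a+b\le1$. In particular, for sub-exponentially bounded densities, super-exponential $n(d)$ and small constant $\epsilon$, the largest possible volume of unstable queries is $\Theta(\epsilon)^d$ when $p\ne1$ and $\Theta(\sqrt\epsilon)^d$ when $p=1$.

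## 1. Introduction

A nearest neighbor carries little information when the farthest data point is almost as close. Beyer *et al.* [2] called such queries *unstable*. Giannella [1] showed that a bound on the data density is enough to produce instability. If the density on $[0,1]^d$ and the dataset size are both sub-exponential in $d$, then each query is unstable with probability tending to one. He also showed, for $p\ge1$, that more than $[4(1+\epsilon)]^d$ points destroy this conclusion on a set of queries of volume $e^{-o(d)}$.

The second result leaves two questions open. How many queries can remain unstable, however much data is collected? And how far can the bound on the density be relaxed? We show that these are the two ends of one trade-off, and we give lower bounds and matching examples for it.

### 1.1 Notations and Definitions

Fix $p>0$. The letters $c,C$ denote positive constants that depend only on $p$ and may change between occurrences, and $\asymp$ means equality up to such constants. Logarithms are natural.

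The dataset consists of $n=n(d)$ i.i.d. vectors $Y_1,\dots,Y_n$ with p.d.f. $f_d$ on $[0,1]^d$. Given $\epsilon=\epsilon(d)>0$ and $q\in[0,1]^d$, let

$$P_d(q)=\Pr\Big[\max_i\|Y_i-q\|_p\le(1+\epsilon)\min_i\|Y_i-q\|_p\Big].$$

Fix $a,b\in(0,1]$. The sequence $\{f_d\}$ is *$a$-bounded* if $\sup f_d\le a^{-d}e^{o(d)}$. The setting of [1] is $a=1$. For given $n(\cdot)$ and $\epsilon(\cdot)$, we say that instability is

- *attainable* at $(a,b)$ if there are an $a$-bounded sequence with support $[0,1]^d$ and sets $Q_d\subseteq[0,1]^d$ of volume at least $b^de^{-o(d)}$ such that $\inf_{q\in Q_d}P_d(q)\to1$;
- *excluded* at $(a,b)$ if every $a$-bounded sequence satisfies $\limsup_d \mathrm{Vol}\{q:P_d(q)\ge1/n\}^{1/d}<b$.

Put $\tau=\min\{1,\sqrt{(\log n)/d}\}$ and define the following function, which is at most one:

$$\Psi_p(a,b)=\begin{cases}ab, & p\le2,\ p\ne1,\\[2pt] (a+b-1)_+^2, & p=1,\\[2pt] ab\,\max(a,b)^{p-2}\,\dfrac{1+\log(1/(ab))}{1+|\log(a/b)|}, & p>2.\end{cases}$$

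Let $\mu,\nu$ be laws with bounded densities on $[0,1]$. Write $h(\mu)$ for differential entropy. Write $W^-(\mu,\nu)$ and $W^+(\mu,\nu)$ for the minimum and maximum of $E|X-Z|^p$ over couplings of $X\sim\mu$ and $Z\sim\nu$. Let $\mathcal C_p\subset\mathbb R^4$ be the closed convex hull of all points $(h(\mu),h(\nu),W^-,W^+)$. With $\inf\emptyset=\infty$, define

$$\epsilon_p(a,b)=\inf\big\{\epsilon\ge0:\ \exists\,(h_1,h_2,w^-,w^+)\in\mathcal C_p,\ \ h_1\ge\log a,\ \ h_2\ge\log b,\ \ w^+\le(1+\epsilon)^pw^-\big\}.$$

### 1.2 Our Contributions

The first result covers all dataset sizes from $d^2$ upward.

**Theorem 1.** Let $p\neq1$, $n(d)\ge d^2$ and $0<\epsilon(d)\le1$.

(i) If $\epsilon\ge C\tau\Psi_p(a,b)$, and either $p>1$ or $a+b\le1/2$, then instability is attainable at $(a,b)$.

(ii) If $\epsilon\le c\tau\Psi_p(a,b)$, then instability is excluded at $(a,b)$.

For very large datasets the threshold is exact.

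**Theorem 2.** Let $p>0$ and let $\epsilon>0$ be constant.

(i) If $\epsilon>\epsilon_p(a,b)$, then instability is attainable at $(a,b)$ for every $n(\cdot)$.

(ii) If $\epsilon<\epsilon_p(a,b)$ and $(\log n)/d\to\infty$, then instability is excluded at $(a,b)$.

**Theorem 3.** For every $p>0$ and all $a,b\in(0,1]$, we have $\min\{1,\epsilon_p(a,b)\}\asymp\Psi_p(a,b)$. If $1<p\le2$, then $\epsilon_p(a,b)\sim(p-1)ab/(\pi e)$ as $a,b\to0$.

For $p\ne1$ we have $\Psi_p(1,x)=\Psi_p(x,1)=x$. So for small constant $\epsilon$ and super-exponential $n$, the two questions have the following answers.

- Under the density assumption of [1], the unstable queries have volume at most $(C\epsilon)^d$, and can have volume $(c\epsilon)^d$.
- Their volume stays exponentially small for densities as large as $(c/\epsilon)^d$. With density $(C/\epsilon)^d$ it can be $e^{-o(d)}$.

For $p=1$, both statements hold with $\sqrt\epsilon$ in place of $\epsilon$.

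### 1.3 Related Work

Beyer *et al.* [2] and Pestov [3] derived instability from vanishing relative variance and from concentration of measure, respectively. Lakshman *et al.* [6] extended the variance criterion to other retrieval models. For i.i.d. attributes and a query at the origin, Biau and Mason [4] found the limit law of the range of the distances for slowly growing $n$, in which the scale $\sqrt{\log n/d}$ appears. Tyukin *et al.* [5] gave exact exponential concentration rates for i.i.d. attributes. For arbitrary bounded densities, the closest result we know is that of [1]. Its proof gives a set of queries of volume $\Omega(1/\sup f_d)$ on which $P_d$ is bounded away from one. It does not show that the remaining queries have vanishing volume.

Our problem concerns two large sets whose cross distances are nearly equal. Ahlswede, El Gamal and Pang [7] and Ahlswede, Cai and Zhang [8] treated exactly equal distances over finite alphabets. Ahlswede and Zhang [9] treated a one-sided constraint on the distances. On the Boolean cube, Chakrabarti and Regev [10] and Rao and Yehudayoff [11] proved anti-concentration of cross distances at the scale $\sqrt d$. We need two-sided bounds on tails of probability about $1/n$, for a cost that is not an inner product.

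For $p=2$ and unlimited data, the lower bound of order $ab$ is essentially the Blaschke–Santaló inequality. Its entropic form is due to Fathi [12], and we use the one-dimensional case to evaluate the constant in Theorem 3. Santaló inequalities for other costs are developed in [13, 14]. To our knowledge, they do not give the trade-offs above.

Our main tool is a coordinate-by-coordinate coupling in the style of Marton [15], except that the data point and the query are revealed in opposite orders. Reversal has two close precedents. Courtade, Fathi and Mikulincer [16] proved Fathi's inequality by reversing time in a Brownian motion. The encoding argument of [11] reads two vectors in opposite orders. Here reversal lets us minimize and maximize an additive cost while keeping the same distribution of one-dimensional subproblems.

## 2. Instability Results

Put $\lambda=(1+\epsilon)^p$ and $S(y,q)=\|y-q\|_p^p/d\in[0,1]$. Instability is the event $\max_iS(Y_i,q)\le\lambda\min_iS(Y_i,q)$. Define

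$$\Delta(x,x',z,z')=|x-z|^p-|x'-z|^p-|x-z'|^p+|x'-z'|^p .$$

Let $[x,x']$ denote the segment between $x$ and $x'$. If $p>1$, or if the two segments below are disjoint, then

$$|\Delta|=p|p-1|\int_{[x,x']}\int_{[z,z']}|s-t|^{p-2}\,dt\,ds. \tag{1}$$

We also use a standard entropy bound, proved in the Appendix. For $X\sim\mu$, any $z$ and any $r>0$,

$$E|X-z|^r\ge c_r\,e^{rh(\mu)}. \tag{2}$$

Both constructions take $f_d$ uniform on a set $A$. To obtain full support, mix in the uniform density on the cube with weight $1/(nd)$. This changes $P_d$ by at most $1/d$ and increases $\sup f_d$ by at most one.

### 2.1 Proof of Theorem 1(i)

Call $([0,u],[1-v,1])$ a *far pair* of intervals and $([0,w],[0,w])$ a *near pair*, where $u,v,w\in(0,1]$. Let $x,x'$ range over the first interval of a pair and $z,z'$ over the second.

On a near pair, $|\Delta|\le2w^p$. On a far pair, $|\Delta|\le Cuv$, provided that $p>1$ or $u+v\le1/2$. This follows from (1) if $p\ge2$ or $u+v\le1/2$. In the remaining case the cost is $p$-Lipschitz, so $|\Delta|\le2p\min(u,v)\le8puv$.

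Independent uniform points $X,Z$ of a far pair are at least $1/2$ apart with probability at least $1/16$. Hence

$$E|X-Z|^p\ge2^{-p-4}. \tag{3}$$

We choose pairs $(I_j,J_j)$, $1\le j\le d$, and numbers $\theta,g>0$ independent of $d$, with these properties:

- the boxes $A^0=\prod I_j$ and $Q^0=\prod J_j$ have volumes at least $a^de^{-o(d)}$ and $b^de^{-o(d)}$;
- at least $\theta d$ pairs are far;
- $|\Delta|\le g$ on every pair, and $g/\theta\le C\Psi_p(a,b)$.

If $p\le2$ or $\max(a,b)\ge1/e$, use only far pairs with $(u,v)=(a,b)$.

Otherwise suppose $a\ge b$; for $a<b$, exchange the roles of $a,b$ and of $u,v$. Put

$$\gamma=(ea)^{p-1}b,\qquad \theta=\frac{\log(ea/b)}{\log(1/\gamma)}\in(0,1).$$

Use $\lceil\theta d\rceil$ far pairs with $(u,v)=(1,\gamma)$, and near pairs with $w=\gamma^{1/p}$ elsewhere. The volumes are large enough because $w^{1-\theta}=ea$ and $\gamma^\theta w^{1-\theta}=b$. We may take $g=C\gamma$. Since $\log(1/\gamma)\le p\log(1/(ab))$, we get $g/\theta\le C\Psi_p(a,b)$.

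Let $U,V$ be independent and uniform on $A^0,Q^0$, and fix $q^0\in Q^0$. Some interval $T$ of length $1/d$ has $\Pr[S(U,q^0)\in T]\ge1/d$. By (3), $L:=E\,S(U,V)\ge c\theta$. Define

$$A=\{y\in A^0:S(y,q^0)\in T\},\qquad Q_d=\{q\in Q^0:E\,S(U,q)\ge L/2\}.$$

The set $A$ fills at least a fraction $1/d$ of its box. Since $S\le1$, the set $Q_d$ fills at least a fraction $L/2$ of its box. Both therefore have the required volume, and any event is at most $d$ times as likely for $Y_i$ as for $U$.

Fix $q\in Q_d$. The difference $S(U,q)-S(U,q^0)$ is an average of $d$ independent terms, each confined to an interval of length $g$. If $\tau<1$, Hoeffding's inequality [17] shows that it differs from its mean by more than $g\tau$ with probability at most $2e^{-2d\tau^2}=2/n^2$. If $\tau=1$, such a deviation is impossible. So, with probability at least $1-2d/n$, all the $S(Y_i,q)$ lie in an interval of length $2g\tau+1/d$. This length is at most $3g\tau$ for large $d$.

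Hoeffding's inequality also gives $\Pr[S(Y_1,q)<L/4]\le de^{-dL^2/8}$. Thus, with probability tending to one uniformly in $q\in Q_d$,

$$\frac{\min_iS(Y_i,q)}{\max_iS(Y_i,q)}\ge1-\frac{12g\tau}{L}\ge1-C\tau\Psi_p(a,b).$$

Since $1-1/\lambda\ge c\epsilon$ for $\epsilon\le1$, the result follows. ∎

### 2.2 Proof of Theorem 2(i)

By (2), $W^+\ge ce^{ph(\mu)}$. The inequality $w^+\ge ce^{ph_1}$ defines a closed convex set, so it holds throughout $\mathcal C_p$. In particular $w^+>0$ there. As $\epsilon>\epsilon_p(a,b)$, some point of $\mathcal C_p$ therefore satisfies $h_1\ge\log a$, $h_2\ge\log b$ and $w^+<\lambda w^-$.

Take any $\delta>0$ with $w^++3\delta\le\lambda(w^--3\delta)$. Choose pairs $(\mu_k,\nu_k)$, $1\le k\le m$, repetitions allowed, whose points in $\mathcal C_p$ have an average within $\delta$ of this point in each coordinate. The functions $W^\pm$ are weakly continuous on pairs of arbitrary laws on $[0,1]$, because the cost is continuous and the interval is compact. Choose weak neighborhoods of $\mu_k$ and $\nu_k$ on which they change by at most $\delta$.

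Split the $d$ coordinates into $m$ blocks whose sizes differ by at most one. Consider the product density that has law $\mu_k$ in each coordinate of block $k$. Let $A$ consist of the points of the cube at which

- this density is at most $a^{-d}e^{2\delta d}$, and
- for each $k$, the empirical law of block $k$ lies in the chosen neighborhood of $\mu_k$.

By the law of large numbers, $A$ has probability tending to one under the product density. Hence $\mathrm{Vol}(A)\ge\frac12a^de^{-2\delta d}$ for large $d$. Define $Q_d$ in the same way from the $\nu_k$ and $b$.

For $y\in A$ and $q\in Q_d$, the pairs $(y_j,q_j)$ in a block form a coupling of the two empirical laws. So $w^--3\delta\le S(y,q)\le w^++3\delta$ for large $d$. Every query in $Q_d$ is then unstable for every dataset in $A$. Letting $\delta\to0$ slowly enough with $d$ completes the proof. ∎

## 3. Density Assumption

We now show that a bound on the density limits the volume of unstable queries. Assume $n\ge d^2$ for large $d$, and suppose that instability is not excluded at $(a,b)$. Then, for some $a$-bounded sequence and along a subsequence of dimensions, $Q_d=\{q:P_d(q)\ge1/n\}$ has volume at least $b^de^{-o(d)}$. We work along this subsequence. Let $Y\sim f_d$ and let $V$ be uniform on $Q_d$.

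### 3.1 Reduction to One Dimension

**Almost all distances lie in a narrow window.** Put $\eta=2(\log n)/n$ and

$$r(q)=\inf\{t:\Pr[S(Y,q)\le t]\ge\eta\}\in[0,1].$$

Suppose $\Pr[S(Y,q)>\lambda r(q)]\ge\eta$. Then, except with probability $2(1-\eta)^n<1/n$, the dataset contains one point with $S\le r(q)$ and another with $S>\lambda r(q)$. So $q\notin Q_d$. Call $(y,q)$ *bad* if $S(y,q)\notin[r(q),\lambda r(q)]$. We have shown that, for independent $Y$ and $V$,

$$\Pr[(Y,V)\text{ is bad}]\le2\eta. \tag{4}$$

**Conditional laws.** Divide $[0,1]$ into $M$ equal cells, where $M=M(d)$ is chosen later. Let $\omega_M$ be the largest oscillation of $|x-z|^p$ on a product of two cells, so $\omega_M\to0$ as $M\to\infty$. Let $\mathsf A$ and $\mathsf B$ be the mass functions of the vectors of cell indices of $Y$ and $V$. For the rest of this section, $y$ and $q$ denote index vectors.

Let $\mu_j$ be the conditional law of $y_j$ given $y_{<j}$ under $\mathsf A$. Let $\nu_j$ be the conditional law of $q_j$ given $q_{>j}$ under $\mathsf B$. Note the opposite orders. On conditions of probability zero, use the uniform law. We identify a law on cells with the corresponding step density on $[0,1]$.

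Form a random pair $(\mu,\nu)=(\mu_j,\nu_j)$ by choosing $j$ uniformly, $y\sim\mathsf A$ and $q\sim\mathsf B$, all independently. Write $\langle\cdot\rangle$ for the average over this pair. Since $\mathsf A\le M^{-d}\sup f_d$, the Shannon entropy of $\mathsf A$ is at least $d\log M-\log\sup f_d$. By the chain rule it equals $d\langle h(\mu)\rangle+d\log M$. The same reasoning applies to $\mathsf B$, so

$$\langle h(\mu)\rangle\ge\log a-o(1),\qquad\langle h(\nu)\rangle\ge\log b-o(1). \tag{5}$$

**The coupling.** A *rule* $\Gamma$ assigns to every pair of step laws a coupling $\Gamma(\mu,\nu)$ on $[0,1]^2$. Its cost is $w(\Gamma)=\langle\int|x-z|^p\,d\Gamma(\mu,\nu)\rangle$. Let $\gamma_j$ be the mass that $\Gamma(\mu_j,\nu_j)$ gives to the pair of cells $(y_j,q_j)$, and set

$$\pi(y,q)=\prod_{j=1}^d\gamma_j .$$

The factor $\gamma_j$ depends only on $y_{\le j}$ and $q_{\ge j}$. Thus $q_1$ occurs only in $\gamma_1$, and summing over it leaves $\mu_1(y_1)$, which does not involve $q$. Now $q_2$ occurs only in $\gamma_2$, and so on. Summing over $q_1,\dots,q_{j-1}$ in this order replaces the first $j-1$ factors by $\mathsf A(y_{<j})$. Similarly, summing over $y_d,\dots,y_{j+1}$ replaces the last $d-j$ factors by $\mathsf B(q_{>j})$.

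Carrying either summation through all $d$ coordinates shows that $\pi$ is a coupling of $\mathsf A$ and $\mathsf B$. Carrying out both as far as $j$ gives the marginal

$$\pi(y_{\le j},q_{\ge j})=\mathsf A(y_{<j})\,\mathsf B(q_{>j})\,\gamma_j. \tag{6}$$

So $y_{<j}$ and $q_{>j}$ are independent under $\pi$, *whatever the rule*. This is what allows two different rules to be compared.

Lift $\pi$ to a coupling $\tilde\pi$ of $Y$ and $V$ by drawing them independently given their cells. Its density with respect to the independent coupling is $\pi/(\mathsf A\mathsf B)$. By (6),

$$|E_{\tilde\pi}S(Y,V)-w(\Gamma)|\le\omega_M.$$

Define $\chi(\Gamma)=\sum\pi(y,q)^2/(\mathsf A(y)\mathsf B(q))$, summed over the pairs with positive denominator. Suppose $\chi(\Gamma)\le n^{1/4}$. By (4) and the Cauchy–Schwarz inequality, bad pairs have $\tilde\pi$-probability at most $(2\eta n^{1/4})^{1/2}$, which is at most $n^{-1/3}$ for large $n$. As $S$ and $r$ lie in $[0,1]$,

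$$E\,r(V)-n^{-1/3}\le E_{\tilde\pi}S(Y,V)\le\lambda E\,r(V)+n^{-1/3}.$$

Consequently, any two rules $\Gamma^+,\Gamma^-$ with $\chi(\Gamma^\pm)\le n^{1/4}$ satisfy

$$w(\Gamma^+)\le\lambda\,w(\Gamma^-)+(1+\lambda)(n^{-1/3}+\omega_M). \tag{7}$$

### 3.2 Proof of Theorem 2(ii)

Take $M=\lfloor n^{1/(4d)}\rfloor$, which tends to infinity. Since $\pi(y,q)\le\mathsf B(q)$, every rule has

$$\chi\le\sum\pi(y,q)/\mathsf A(y)\le M^d\le n^{1/4}.$$

Let $\Gamma^\pm$ select couplings that attain $W^\pm$. The points $\langle(h(\mu),h(\nu),W^-,W^+)\rangle$ belong to $\mathcal C_p$. They are bounded, by (5) and because $h\le0$. By (5) and (7), any limit point has $h_1\ge\log a$, $h_2\ge\log b$ and $w^+\le\lambda w^-$. Hence $\epsilon\ge\epsilon_p(a,b)$, which proves the contrapositive. ∎

### 3.3 Proof of Theorem 1(ii)

With fewer data points, the rules must stay close to independence. Choose $M$ with $\omega_M\le1/d$. Given $\mu,\nu$, let $X,X'\sim\mu$ and $Z,Z'\sim\nu$ be independent, and put

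$$\ell=E|X-Z|^p,\qquad D=E|\Delta(X,X',Z,Z')|,\qquad \phi(x,z)=E\,\mathrm{sgn}\,\Delta(x,X',z,Z').$$

The function $\Delta$ changes sign when $x,x'$ are exchanged, and when $z,z'$ are exchanged. Therefore

$$E\phi(X,z)=E\phi(x,Z)=0,\qquad E\big[|X-Z|^p\phi(X,Z)\big]=D/4.$$

Let $t=\tau/2$. Since $|\phi|\le1$, the measures $\Gamma^\pm=(1\pm t\phi)\,\mu\otimes\nu$ are couplings, and $w(\Gamma^\pm)=\langle\ell\rangle\pm t\langle D\rangle/4$.

For these rules, $\gamma_j=\mu_j(y_j)\nu_j(q_j)(1\pm t\phi_j)$, where $\phi_j$ is the average of $\phi$ over the pair of cells. We have $|\phi_j|\le1$ and $\sum_{y_j}\mu_j(y_j)\phi_j=0$. Summing over $y_d,\dots,y_1$ in turn gives

$$\chi(\Gamma^\pm)=\sum_q\mathsf B(q)\sum_y\prod_j\mu_j(y_j)(1\pm t\phi_j)^2\le(1+t^2)^d\le n^{1/4}.$$

The error term in (7) is $O(d^{-2/3})=o(\tau)$. Hence

$$(\lambda-1)\langle\ell\rangle\ge\tau\langle D\rangle/4-o(\tau). \tag{8}$$

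In the Appendix we prove the following two inequalities. If $p\ne1$, $\langle h(\mu)\rangle\ge\log a$ and $\langle h(\nu)\rangle\ge\log b$, then

$$\langle\ell\rangle\ge ca^p\qquad\text{and}\qquad\langle D\rangle\ge c\,\Psi_p(a,b)\,\langle\ell\rangle. \tag{9}$$

By (5), we may apply them with $(a/2,b/2)$ for large $d$. Also $\Psi_p(a/2,b/2)\ge c\Psi_p(a,b)$. Dividing (8) by $\langle\ell\rangle$ gives $\lambda-1\ge c\tau\Psi_p(a,b)-o(\tau)$. But $\lambda-1\le C\epsilon$ for $\epsilon\le1$. This contradicts the hypothesis of Theorem 1(ii) when its constant is small enough. ∎

## 4. The Threshold for Large Datasets

We now prove Theorem 3. Comparing Theorems 1 and 2 with $n=d^d$ gives $\epsilon_p\ge c\Psi_p$ for all $p\ne1$. It also gives $\min\{1,\epsilon_p\}\le C\Psi_p$ whenever Theorem 1(i) applies. Three claims remain.

**The other upper bounds.** Let $\mu,\nu$ be uniform on $[0,a]$ and $[1-b,1]$. By (3), $W^+\ge c$. So it suffices to show that $W^+-W^-\le C\Psi_p(a,b)$.

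Suppose $p<1$ and $a+b>1/2$. By symmetry, assume $b\ge1/4$. For $0\le x\le a$, the quantity $\big||x-z|^p-z^p\big|$ is at most $(2a)^p$ when $z\le2a$, and at most $pa(z/2)^{p-1}$ otherwise. The density of $\nu$ is at most $4$. Integrating shows that every coupling has cost within $Ca$ of $EZ^p$, and $a\le4ab$.

Suppose $p=1$, and put $\sigma=(a+b-1)_+$. Write $|x-z|=z-x+2(x-z)_+$. Under any coupling, $(X-Z)_+\le\sigma$. It is positive only if $X>1-b$ and $Z<a$, which has probability at most $\sigma/\max(a,b)\le2\sigma$. Thus $W^+-W^-\le4\sigma^2$.

**The lower bound for $p=1$.** Let $F,G$ be the distribution functions of laws $\mu,\nu$ with bounded densities, and put $K(u,v)=\min\{u,v,1-u,1-v\}$. The joint distribution function $H(s,t)$ of a coupling lies between $(F(s)+G(t)-1)_+$ and $\min\{F(s),G(t)\}$. These bounds are attained by the decreasing and increasing couplings, and they differ by $K(F(s),G(t))$. Since $E|X-Z|=\int(F(t)+G(t)-2H(t,t))\,dt$,

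$$W^+-W^-=2\int_0^1K(F(t),G(t))\,dt.$$

For $0<\delta\le1/2$, let $k(u)=\min\{1,u/\delta,(1-u)/\delta\}$, so that $\int_0^1\log k=-2\delta$. Let $f$ be the density of $\mu$. As $F(X)$ is uniform, Jensen's inequality gives

$$h(\mu)-2\delta=E\log\frac{k(F(X))}{f(X)}\le\log\int_0^1k(F(t))\,dt,$$

and likewise for $\nu$. Also $k(u)+k(v)\le1+K(u,v)/\delta$. Therefore

$$e^{h(\mu)}+e^{h(\nu)}\le e^{2\delta}\Big(1+\frac{W^+-W^-}{2\delta}\Big).$$

This inequality defines a closed convex set, so it holds throughout $\mathcal C_1$. If $\sigma>0$, take $\delta=\sigma/8$. Every point with $h_1\ge\log a$ and $h_2\ge\log b$ then satisfies

$$w^+-w^-\ge\frac\sigma4\big((1+\sigma)e^{-\sigma/4}-1\big)\ge\frac{\sigma^2}8 .$$

Since $w^-\le1$, we conclude that $\epsilon_1(a,b)\ge\sigma^2/8$.

**The constant for $1<p\le2$.** Integrating the mixed derivative of the cost shows that $E|X-Z|^p$ equals $-p(p-1)\iint|s-t|^{p-2}H(s,t)\,ds\,dt$ plus terms that depend only on the marginals. Hence

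$$W^+-W^-=p(p-1)\iint_{[0,1]^2}|s-t|^{p-2}K(F(s),G(t))\,ds\,dt. \tag{10}$$

The case $p=2$ shows that $\iint K$ is the difference between the largest and smallest covariance of a coupling.

Fathi [12] proved that $W_2(\mu,\nu)^2\le2\,\mathrm{KL}(\mu\|N)+2\,\mathrm{KL}(\nu\|N)$ for laws with finite second moments, one of them centered. Here $W_2$ is the quadratic Wasserstein distance and $N$ is the standard Gaussian. For two centered laws on the line, this says that the largest covariance is at least $h(\mu)+h(\nu)-\log2\pi$. Rescale one law so that the entropies sum to $\log2\pi e$, and apply the inequality also with that law reflected. Undoing the scaling gives

$$\iint K\ge e^{h(\mu)+h(\nu)}/(\pi e).$$

In (10), $|s-t|^{p-2}\ge1$. Passing to the closed convex hull as before, we obtain

$$(1+\epsilon_p(a,b))^p-1\ge p(p-1)ab/(\pi e).$$

For the converse, fix $\delta>0$. Truncating and rescaling a Gaussian gives a symmetric variable $T$ with bounded density, $h(T)=0$, $ET^2\le(1+\delta)/(2\pi e)$ and $|T|\le B$ for some $B$. For small $a,b$, let $\mu,\nu$ be the laws of $a(B+T)$ and $1-b(B+T)$. Their entropies are $\log a$ and $\log b$, and $\iint K=2ab\,ET^2$. As $a,b\to0$, we have $W^-\to1$, and $|s-t|\to1$ uniformly where $K\neq0$. So (10) gives

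$$(1+\epsilon_p(a,b))^p-1\le(1+\delta+o(1))\,p(p-1)ab/(\pi e).$$

As $\delta$ was arbitrary, Theorem 3 follows. ∎

The dependence on $n$ is not settled here in three cases: $n<d^2$; $p=1$; and $p<1$ with $a+b>1/2$. In the last case, Theorem 1 gives only the lower bound.

## Appendix: Some Proofs

We begin with a general form of (2). Let $\psi\ge0$ be bounded on $[0,1]$, and suppose that $\{\psi\le t\}$ has length at most $kt$ for all $t>0$. Then, for $X\sim\mu$ and $r>0$,

$$E\psi(X)^r\ge c_r\big(e^{h(\mu)}/k\big)^r. \tag{11}$$

Indeed, for $s>0$, Gibbs' inequality gives

$$h(\mu)\le sE\psi(X)^r+\log\int_0^1 e^{-s\psi^r}\le sE\psi(X)^r+\log(C_rks^{-1/r}),$$

and we take $s=1/E\psi(X)^r$. The choice $\psi(x)=|x-z|$, $k=2$ gives (2). The left inequality in (9) follows from (2) and Jensen's inequality.

For the right inequality in (9), put $\alpha=e^{h(\mu)}$ and $\beta=e^{h(\nu)}$.

**The case $p\le2$, $p\ne1$.** It suffices to show $D\ge c\alpha\beta$. Jensen's inequality then gives $\langle D\rangle\ge cab$, while $\langle\ell\rangle\le1$.

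For $p>1$, (1) gives $|\Delta|\ge c|x-x'||z-z'|$, and (2) finishes the proof.

For $p<1$, fix $x<x'$ and let $g(z)=|x-z|^p-|x'-z|^p$. This function is monotone on each of the three intervals into which $x,x'$ divide $[0,1]$. On the middle interval, $|g'|\ge2p$. On the outer intervals, the mean value theorem gives $|g'|\ge p(1-p)|x-x'|$. So, for each $z'$, the function $\psi(z)=|g(z)-g(z')|=|\Delta|$ satisfies the hypothesis of (11) with $k=C/|x-x'|$. Hence $D\ge c\beta\,E|X-X'|\ge c\alpha\beta$.

**The case $p>2$.** Let $m$ be the diameter of $\{x,x',z,z'\}$, and let $s,t$ be independent and uniform on the two segments in (1). If both segments have length at most $m/4$, then $|s-t|\ge m/2$. Otherwise $|s-t|\ge m/16$ with probability at least $1/2$. Hence

$$|\Delta|\ge c\,|x-x'|\,|z-z'|\,m^{p-2}.$$

The last factor is at least each of $|x-x'|^{p-2}$, $|z-z'|^{p-2}$ and $|x-z|^p$. Conditioning on $X,Z$ and applying (2) to $X',Z'$ yields

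$$D\ge c\alpha^{p-1}\beta,\qquad D\ge c\alpha\beta^{p-1},\qquad D\ge c\alpha\beta\ell. \tag{12}$$

Assume $a\ge b$, by symmetry. The first bound and Jensen's inequality give

$$\langle D\rangle\ge c\,a^{p-1}b. \tag{13}$$

It remains to gain the logarithmic factor. By (12), $\alpha\beta\le CD^{2/p}$ and $\alpha\beta\le CD/\ell$. Take the geometric mean of these bounds with weights $1-\ell$ and $\ell$. Since $\ell\log(1/\ell)\le1$,

$$\log(\alpha\beta)\le C+\xi\log D,\qquad\text{where }\ \xi=\tfrac2p(1-\ell)+\ell\in[\tfrac2p,1].$$

Now average, using $\xi\log(D/\langle D\rangle)\le D/\langle D\rangle$. This gives $\log(ab)\le C+\langle\xi\rangle\log\langle D\rangle$, and so $\langle D\rangle\ge c\,(ab)^{1/\langle\xi\rangle}$.

Put $\kappa=p/2-1$, $\Lambda=\log(1/(ab))$ and $R=\log(a/b)$. Convexity of $1/x$ gives $1/\langle\xi\rangle\le p/2-\kappa\langle\ell\rangle$. Therefore

$$\langle D\rangle\ge c\,(ab)^{p/2}e^{\kappa\langle\ell\rangle\Lambda}=c\,a^{p-1}b\,e^{\kappa(\langle\ell\rangle\Lambda-R)}.$$

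Combining this with (13),

$$\langle D\rangle\ge c\,a^{p-1}b\,\big(1+(\langle\ell\rangle\Lambda-R)_+\big)\ge c\,a^{p-1}b\,\frac{1+\Lambda}{1+R}\,\langle\ell\rangle=c\,\Psi_p(a,b)\langle\ell\rangle.$$

The second inequality uses $\langle\ell\rangle(1+\Lambda)\le1+R+(\langle\ell\rangle\Lambda-R)_+$. This proves (9). ∎

## References

[1] C. Giannella. New instability results for high dimensional nearest neighbor search. arXiv:0906.0684, 2009.

[2] K. Beyer, J. Goldstein, R. Ramakrishnan, U. Shaft. When is "nearest neighbor" meaningful? *Proc. ICDT*, 1999.

[3] V. Pestov. On the geometry of similarity search: dimensionality curse and concentration of measure. *Inform. Process. Lett.* 73, 2000.

[4] G. Biau, D. M. Mason. High-dimensional $p$-norms. arXiv:1311.0587.

[5] I. Tyukin, B. Grechuk, E. Mirkes, A. Gorban. When fractional quasi $p$-norms concentrate. arXiv:2505.19635.

[6] V. Lakshman, B. Munyampirwa, J. Shun, B. Coleman. Breaking the curse of dimensionality: on the stability of modern vector retrieval. arXiv:2512.12458.

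[7] R. Ahlswede, A. El Gamal, K. F. Pang. A two-family extremal problem in Hamming space. *Discrete Math.* 49, 1984.

[8] R. Ahlswede, N. Cai, Z. Zhang. A general 4-words inequality with consequences for 2-way communication complexity. *Adv. Appl. Math.* 10, 1989.

[9] R. Ahlswede, Z. Zhang. Asymptotical isoperimetric problem. *Proc. IEEE Information Theory Workshop*, 1999.

[10] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.* 41, 2012.

[11] A. Rao, A. Yehudayoff. Anti-concentration and the exact Gap-Hamming problem. arXiv:2201.01374.

[12] M. Fathi. A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. *Electron. Commun. Probab.* 23, 2018.

[13] D. Langharst, A. Malliaris, M. Roysdon. On cost-induced Santaló-type inequalities in Polish measure spaces. arXiv:2609.01460.

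[14] A. V. Kolesnikov, G. V. Livshyts, L. Rotem. Blaschke–Santaló inequalities with respect to costs. arXiv:2610.19085.

[15] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32, 1986.

[16] T. A. Courtade, M. Fathi, D. Mikulincer. Stochastic proof of the sharp symmetrized Talagrand inequality. arXiv:2407.09465.

[17] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
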